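\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\wto}{\overset{w}{\longrightarrow}}

\title{A Short Proof of the Pivotal CLT for Conditionally Centered Sums in Dependent Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deb (2025) proved that a weighted sum over a dependent random field, with each term centered at its conditional mean given all other coordinates, is asymptotically standard normal after a random studentization. The same paper shows that the unstudentized sum tends to a Gaussian scale mixture, with convergence of all mixed moments. We give a short, self-contained proof of both theorems. It rests on an exact leave-one-out formula for the random variance and a single differential inequality for a Laplace transform. The proof uses discrete derivatives of the conditional means of orders one and two only, whereas the original theorems assume bounds of every order. It also gives an error bound for the joint Laplace transform.
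\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 60F05; secondary 60G60, 82B20.

\noindent\textbf{Keywords:} Conditional centering, Gaussian scale mixtures, Laplace transform, Pseudolikelihood, Stein's method.

\section{Introduction}\label{sec:intro}

A sum of dependent spins can be far from Gaussian, especially near a phase transition. It behaves much better once each spin is centered at its conditional mean given the others. Such sums arise in statistics as scores of Besag's pseudolikelihood \cite{Besag}, so their limit laws govern inference in Ising models, exponential random graph models and other Markov random fields.

The setting is as follows. Let $\sigma=(\sigma_1,\ldots,\sigma_N)$ have law $\PN$ on $\B^N$, where $\B$ is a Polish space. Given a measurable $g:\B\to[-1,1]$ and real weights $c_1,\ldots,c_N$, which may depend on $N$, put
\begin{equation}\label{eq:T}
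T_N:=\frac1{\sqrt N}\sum_{i=1}^N c_i\big(g(\sigma_i)-t_i\big),\qquad t_i:=\EN[g(\sigma_i)\mid\sigma_j,\ j\neq i].
\end{equation}

For fields with local interactions, central limit theorems based on conditional centering go back to Guyon and K\"unsch \cite{GK}, Jensen and K\"unsch \cite{JK}, and Comets and Jan\v{z}ura \cite{CJ}; see also \cite{JPXW}. Deb \cite{Deb} replaced locality by a smoothness condition on the $t_i$, which admits dense interactions, and applied the resulting theorems to pseudolikelihood estimators in several models. The proof there, which is the only one we know of, occupies Appendices A--E of that paper. It truncates the weights with the help of a concentration inequality and expands each mixed moment along a recursively built decision tree. It then bounds the branches through a discrete Fa\`a di Bruno formula and counts the surviving leaves by matchings. The purpose of this paper is to prove the same limit theorems without these steps.

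\subsection{Main contributions}

\noindent 1. \textbf{A short proof of both limit theorems.}
\begin{itemize}
\item \emph{Full conclusions.} Theorems \ref{thm:pivot} and \ref{thm:mixture} contain Theorems 2.1 and 2.2 of \cite{Deb}, including convergence of all mixed moments and non-negativity of the limiting variance. No result of \cite{Deb} is used.
\item \emph{One estimate.} Everything follows from a comparison of two Laplace transforms (Theorem \ref{thm:laplace}), which is proved by differentiating once. It gives tightness, uniform integrability and the limit law together.
\end{itemize}

\noindent 2. \textbf{Weaker hypotheses and an error bound.}
\begin{itemize}
\item \emph{Two derivatives suffice.} We place no condition on differences of the $t_i$ of order three or higher.
\item \emph{A rate.} The error in Theorem \ref{thm:laplace} is $O(\max_i|c_i|/\sqrt N)$.
\end{itemize}

\subsection{Organization}
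Section \ref{sec:main} states the assumptions and the theorems. Section \ref{sec:overview} explains the argument and credits the ideas it borrows. Appendix \ref{sec:proofs} gives the complete proofs.

\section{Main result}\label{sec:main}

Write $[N]=\{1,\ldots,N\}$, and write $\wto$ for weak convergence. Each $t_i$ is regarded as a fixed measurable function $\B^N\to[-1,1]$ that does not depend on the $i$-th coordinate. Fix $b_0\in\B$. For $F:\B^N\to\R$ and $\cS\subseteq[N]$, let $F^{\cS}$ be the function obtained from $F$ by setting the coordinates in $\cS$ equal to $b_0$. We abbreviate $F^{\{i\}}$ to $F^i$. Thus $F^i$ does not depend on $\sigma_i$, and $t_i^i=t_i$.

\begin{assumption}[Uniform integrability of the squared weights]\label{as:c}
With $r_N(L):=N^{-1}\sum_i c_i^2\,\mathbf 1(|c_i|\ge L)$, we have $\lim_{L\to\infty}\limsup_{N\to\infty}r_N(L)=0$.
\end{assumption}

Set $w_i:=c_i/\sqrt N$ and $\delta_N:=\max_i|w_i|$. For every $L$ we have $\sum_iw_i^2\le L^2+r_N(L)$ and $\delta_N^2\le L^2/N+r_N(L)$. Hence
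\begin{equation}\label{eq:w}
\sup_N\sum_{i=1}^Nw_i^2<\infty\qquad\text{and}\qquad\delta_N\to0.
\end{equation}
Assumption \ref{as:c} will be used only through \eqref{eq:w}.

\begin{assumption}[Second order smoothness of the conditional means]\label{as:t}
There are non-negative arrays $\Q_{N,2}$ on $[N]^2$ and $\Q_{N,3}$ on $[N]^3$ such that, for distinct indices and at every configuration,
\[
|t_j-t_j^i|\le\Q_{N,2}(j,i),\qquad
\big|t_j-t_j^i-t_j^l+t_j^{\{i,l\}}\big|\le\Q_{N,3}(j,i,l).
\]
When any one index of either array is fixed and the others are summed over, the result is bounded uniformly in $N$ and in the value of the fixed index.
\end{assumption}

These are the cases $k=2,3$ of \cite[Assumption 2.2]{Deb}, which asks for such an array $\Q_{N,k}$ for every $k\ge2$. The guiding example in that paper is the Ising model, where $\B=[-1,1]$, $b_0=0$, $g(x)=x$ and $t_j=\tanh(\sum_i\mathbf A_N(j,i)\sigma_i)$. If the coupling matrix $\mathbf A_N$ is symmetric and non-negative, with zero diagonal and bounded row sums, then $\Q_{N,2}(j,i)=\mathbf A_N(j,i)$ and $\Q_{N,3}(j,i,l)=\mathbf A_N(j,i)\mathbf A_N(j,l)$ are admissible.

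The studentization is built from
\begin{equation}\label{eq:UV}
U_N:=\frac1N\sum_{i}c_i^2\big(g(\sigma_i)^2-t_i^2\big),\qquad
V_N:=\frac1N\sum_{i,j}c_ic_j\big(g(\sigma_i)-t_i\big)(t_j^i-t_j).
\end{equation}

\begin{theorem}[Pivotal limit; cf.\ {\cite[Theorem 2.1]{Deb}}]\label{thm:pivot}
Let Assumptions \ref{as:c} and \ref{as:t} hold, and suppose that $\PN(U_N+V_N\ge\eta)\to1$ for some $\eta>0$. For every positive sequence $a_N\to0$,
\[
\frac{T_N}{\sqrt{(U_N+V_N)\vee a_N}}\wto N(0,1).
\]
\end{theorem}

To describe the limit of $T_N$ itself, we need the variance terms to converge.

\begin{assumption}[Convergence of the variance terms]\label{as:P}
$(U_N,V_N)\wto(P_1,P_2)$ for some random vector $(P_1,P_2)$.
\end{assumption}

\begin{theorem}[Scale mixture limit; cf.\ {\cite[Theorem 2.2]{Deb}}]\label{thm:mixture}
Let Assumptions \ref{as:c}, \ref{as:t} and \ref{as:P} hold. Then $(P_1,P_2)$ is bounded, $P_1+P_2\ge0$ almost surely, and
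\begin{equation}\label{eq:joint}
(T_N,U_N,V_N)\wto\big(\sqrt{P_1+P_2}\,Z,\,P_1,\,P_2\big),
\end{equation}
where $Z$ is standard normal and independent of $(P_1,P_2)$. For all integers $k,k_1,k_2\ge0$,
\begin{equation}\label{eq:moments}
\EN\big[T_N^kU_N^{k_1}V_N^{k_2}\big]\to m_{k,k_1,k_2}:=
\begin{cases}
0,&k\text{ odd},\\
1\cdot3\cdots(k-1)\;\EE\big[(P_1+P_2)^{k/2}P_1^{k_1}P_2^{k_2}\big],&k\text{ even},
\end{cases}
\end{equation}
with the empty product equal to $1$. The law of $\sqrt{P_1+P_2}\,Z$ is the only probability measure with moments $(m_{k,0,0})_{k\ge0}$.
\end{theorem}

Both theorems are consequences of the next estimate. It requires neither convergence nor positivity of $U_N+V_N$.

\begin{theorem}[Comparison of Laplace transforms]\label{thm:laplace}
Let Assumptions \ref{as:c} and \ref{as:t} hold. For each $(\lambda,u,v)\in\R^3$ there is a constant $C$, independent of $N$, such that
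\begin{equation}\label{eq:laplace}
\Big|\log\EN e^{\lambda T_N+uU_N+vV_N}-\log\EN e^{\frac{\lambda^2}2(U_N+V_N)+uU_N+vV_N}\Big|\le C\delta_N.
\end{equation}
\end{theorem}

\begin{remark}[Almost sure bounds]
In \cite{Deb} the difference bounds are stated for $t_j^{\cS}$, with $\cS$ any set avoiding the indices involved. This is automatic if they hold at every configuration. If they are read as $\PN$-almost sure bounds, our proof still applies with $\|F\|_\infty$ interpreted as $\max_{\cS\subseteq[N]}\operatorname{ess\,sup}|F^{\cS}|$. This seminorm is submultiplicative, dominates $|F|$ almost surely, and does not increase under $F\mapsto F^i$, and we use nothing else about it. Nor does it matter whether $|t_j|\le1$ on null sets, since telescoping gives $|t_j^{\cS}|\le1+\sum_i\Q_{N,2}(j,i)$ almost surely.
\end{remark}

\section{Discussion and proof overview}\label{sec:overview}

Suppose first that the $\sigma_i$ are i.i.d.\ and all $c_i=1$. Then $V_N=0$ and both expectations in \eqref{eq:laplace} factorize. If $\kappa$ is the third central moment of $g(\sigma_1)$, a Taylor expansion gives
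\[
\log\EN e^{\lambda T_N}-\log\EN e^{\lambda^2U_N/2}=\frac{\kappa\lambda^3}{6\sqrt N}+O(N^{-1}).
\]
So the order of the error in Theorem \ref{thm:laplace} is already attained in this case.

Under dependence nothing factorizes, and we use a different description of the Gaussian law: $X$ is $N(0,\tau)$ exactly when $s\mapsto\EE e^{sX-s^2\tau/2}$ is constant. This expression still makes sense when $\tau$ is random, and even when it is negative. We take $X=T_N$ and $\tau=U_N+V_N$, and show that the logarithmic derivative in $s$ is $O(\delta_N)$, also after tilting by exponentials of $U_N$ and $V_N$.

\paragraph{Road map and main ideas.}
\begin{enumerate}
\item \textbf{An exact leave-one-out formula.} For each $i$ we find a small $D_i$ such that $T_N-D_i$ does not depend on $\sigma_i$. Any function of the other coordinates may be added to $D_i$. We use this freedom to make $\sum_iw_i(g(\sigma_i)-t_i)D_i$ equal to $U_N+V_N$ exactly, so no law of large numbers is needed for the variance. Removing the dependence on $\sigma_i$ and then using conditional centering is the idea behind the Stein-type proofs of \cite{GK,JK,CJ} for local fields. In the language of Chen and R\"ollin \cite{CR}, it defines a Stein coupling.

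\item \textbf{Stability of the variance.} The influences of the $N$ coordinates on $U_N$ and $V_N$ have a bounded sum. We check this with the product rule for a variant of the total oscillation norm from interacting particle systems \cite[Chapter I]{Liggett}. Second differences are needed only here. Related bounds, of all orders, appear in \cite[Lemma C.1]{Deb}.

\item \textbf{A differential inequality.} We join the two expectations in \eqref{eq:laplace} by a path $\psi(s)$, and the first two steps give $|\psi'|\le C\delta_N\psi$. Deriving a differential inequality for a Laplace transform from a Stein identity is a technique of Rai\v{c} \cite{Raic} and Chatterjee \cite{Chatterjee}; the latter used it for tail bounds on conditionally centered sums. Our path is an exponential analogue of the interpolation by which Nourdin, Nualart and Peccati \cite[Proposition 3.1]{NNP} compare a Skorohod integral with a Gaussian mixture. Their bound also involves a derivative of the random variance.

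\item \textbf{Passing to the limit.} The inequality $\cosh T_N\ge1$ forces $P_1+P_2\ge0$, and the continuity theorem then gives Theorem \ref{thm:mixture}. Theorem \ref{thm:pivot} follows by taking subsequences, as in \cite{Deb}.
\end{enumerate}

\appendix

\section{Proof of Main Result}\label{sec:proofs}

Constants implied by $\lesssim$ do not depend on $N$, on the indices, or on the configuration. Put $Y_i:=g(\sigma_i)-t_i$, so that $T_N=\sum_iw_iY_i$, and define
\[
S_N:=U_N+V_N,\qquad D_i:=w_i\big(g(\sigma_i)+t_i\big)+\sum_{j=1}^Nw_j(t_j^i-t_j).
\]
For bounded $F:\B^N\to\R$ define the norm
\[
\|F\|_*:=\|F\|_\infty+\sum_{l=1}^N\|F-F^l\|_\infty .
\]
The product rule $FG-(FG)^l=F(G-G^l)+G^l(F-F^l)$ shows that
\begin{equation}\label{eq:product}
\|FG\|_*\le\|F\|_*\|G\|_*.
\end{equation}

\begin{lemma}\label{lem:prep}
Under Assumptions \ref{as:c} and \ref{as:t}, the following hold.
\begin{enumerate}
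\item[(a)] $T_N-D_i$ does not depend on $\sigma_i$, and $\sum_iw_iY_iD_i=S_N$.
\item[(b)] $\max_i|D_i|\lesssim\delta_N$ and $\sum_i|w_i||D_i|\lesssim1$.
\item[(c)] $\|U_N\|_*+\|V_N\|_*\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} Since $t_i^i=t_i$,
\[
T_N-D_i=\sum_{j\ne i}w_j\big(g(\sigma_j)-t_j^i\big)-2w_it_i,
\]
and no term on the right involves $\sigma_i$. Next multiply $D_i$ by $w_iY_i$ and sum over $i$. By \eqref{eq:UV}, the first term of $D_i$ contributes $U_N$ and the second contributes $V_N$.

\emph{Parts (b) and (c).} Let $M_{ij}:=\|t_j^i-t_j\|_*$, so that $M_{jj}=0$. For $i\ne j$, the function $F=t_j^i-t_j$ satisfies $F^i=0$ and $F^j=F$. Therefore
\[
M_{ij}\le2\Q_{N,2}(j,i)+\sum_{l\ne i,j}\Q_{N,3}(j,i,l),
\]
and by Assumption \ref{as:t} all row and column sums of $M$ are $\lesssim1$. We also have $\|g(\sigma_j)\|_*\le3$ and $\|t_j\|_*\le\|t_j\|_\infty+\sum_iM_{ij}$. Together with \eqref{eq:w}, these facts give
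\begin{equation}\label{eq:M}
\|g(\sigma_j)\pm t_j\|_*\lesssim1,\qquad
\sum_{i,j}|w_i||w_j|M_{ij}\le\frac12\sum_{i,j}(w_i^2+w_j^2)M_{ij}\lesssim1.
\end{equation}
Both claims in (b) now follow from $|D_i|\lesssim|w_i|+\sum_j|w_j|M_{ij}$. For (c), \eqref{eq:product} and \eqref{eq:M} yield
\[
\|U_N\|_*\le\sum_iw_i^2\,\|Y_i\|_*\|g(\sigma_i)+t_i\|_*\lesssim1,\qquad
\|V_N\|_*\le\sum_{i,j}|w_i||w_j|\,\|Y_i\|_*M_{ij}\lesssim1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:pivot} and \ref{thm:mixture}}

Here we deduce the limit theorems from Theorem \ref{thm:laplace}, which is proved in Section \ref{sec:pflaplace}. Besides the basic properties of weak convergence, we use two classical facts.
\begin{itemize}
\item[(F1)] If random vectors in $\R^d$ satisfy $\EE e^{\langle\theta,X_N\rangle}\to\EE e^{\langle\theta,X\rangle}<\infty$ for all $\theta\in\R^d$, then $X_N\wto X$. This is the continuity theorem of \cite{Curtiss} combined with the Cram\'er--Wold device.
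\item[(F2)] A law on $\R$ whose Laplace transform is finite everywhere is determined by its moments \cite[Theorem 30.1]{Billingsley}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
By Lemma \ref{lem:prep}(c), the vectors $(U_N,V_N)$ lie in a fixed compact set, and hence so does $(P_1,P_2)$. Write $P:=P_1+P_2$. Since $\delta_N\to0$, Theorem \ref{thm:laplace} and Assumption \ref{as:P} give
\begin{equation}\label{eq:limit}
\EN e^{\lambda T_N+uU_N+vV_N}\to\EE e^{\frac{\lambda^2}2P+uP_1+vP_2}\qquad\text{for all }(\lambda,u,v)\in\R^3.
\end{equation}
For an integer $n\ge1$, take $u=v=-n/2$ and average over $\lambda=\pm1$. As $\cosh\ge1$, we get
\[
\EE e^{-nP/2}=\lim_N\EN e^{-nS_N/2}\le\lim_N\EN\big[\cosh(T_N)\,e^{-nS_N/2}\big]=\EE e^{-(n-1)P/2}.
\]
Thus $\EE e^{-nP/2}\le1$ for every $n$. Letting $n\to\infty$ shows that $P\ge0$ almost surely.

The right side of \eqref{eq:limit} is therefore the Laplace transform of $(\sqrt P\,Z,P_1,P_2)$. Now (F1) gives \eqref{eq:joint}, and (F2) shows that the law of $\sqrt P\,Z$ is determined by its moments.

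Finally, $\sup_N\EN\cosh(T_N)<\infty$ by \eqref{eq:limit}, and $x^{2k}\le(2k)!\cosh x$. So the sequence $T_N^kU_N^{k_1}V_N^{k_2}$ is bounded in $L^2$, and hence uniformly integrable. By \eqref{eq:joint} its expectation tends to $\EE[Z^k]\,\EE[P^{k/2}P_1^{k_1}P_2^{k_2}]=m_{k,k_1,k_2}$, which is \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pivot}]
Since $(U_N,V_N)$ is uniformly bounded, every subsequence has a further subsequence along which Assumption \ref{as:P} holds. Along it, the preceding proof gives $(T_N,S_N)\wto(\sqrt P\,Z,P)$. By the portmanteau theorem, $\PP(P\ge\eta)\ge\limsup\PN(S_N\ge\eta)=1$. The continuous mapping theorem then gives $T_N/\sqrt{S_N\vee\eta}\wto Z$. This limit is the same for all such subsequences, so the full sequence converges. Once $a_N\le\eta$, we have $S_N\vee a_N=S_N\vee\eta$ on the event $\{S_N\ge\eta\}$, whose probability tends to $1$. The theorem follows.
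\end{proof}

\subsection{Proof of Theorem \ref{thm:laplace}}\label{sec:pflaplace}

\begin{proof}
Fix $(\lambda,u,v)$, and allow implied constants to depend on it. For $|s|\le|\lambda|$ set
\[
H_s:=\frac{\lambda^2-s^2}2\,S_N+uU_N+vV_N,\qquad\psi(s):=\EN e^{sT_N+H_s}.
\]
The left side of \eqref{eq:laplace} equals $|\log\psi(\lambda)-\log\psi(0)|$. By Lemma \ref{lem:prep}(c), $\|H_s\|_*\lesssim1$ uniformly in $s$.

For fixed $N$ all the random variables involved are bounded, so we may differentiate under the expectation. Using $T_N=\sum_iw_iY_i$ and $S_N=\sum_iw_iY_iD_i$, we find
\[
\psi'(s)=\EN\big[e^{sT_N+H_s}(T_N-sS_N)\big]=\EN\Big[e^{sT_N+H_s}\sum_iw_iY_i(1-sD_i)\Big].
\]
By Lemma \ref{lem:prep}(a), the function $e^{s(T_N-D_i)+H_s^i}$ does not depend on $\sigma_i$. Since $\EN[Y_i\mid\sigma_j,\ j\ne i]=0$, it follows that
\[
0=\sum_iw_i\,\EN\big[Y_i\,e^{s(T_N-D_i)+H_s^i}\big]=\EN\Big[e^{sT_N+H_s}\sum_iw_iY_i\,e^{-sD_i-(H_s-H_s^i)}\Big].
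\]
Subtracting the second display from the first gives
\begin{equation}\label{eq:key}
\psi'(s)=\EN\Big[e^{sT_N+H_s}\sum_iw_iY_i\Big(1-sD_i-e^{-sD_i-(H_s-H_s^i)}\Big)\Big].
\end{equation}

For $x,y$ in a fixed bounded interval,
\[
|1-x-e^{-x-y}|\le|1-x-e^{-x}|+e^{-x}|1-e^{-y}|\lesssim x^2+|y|.
\]
This applies to $x=sD_i$ and $y=H_s-H_s^i$, which are uniformly bounded by Lemma \ref{lem:prep}(b), (c) and \eqref{eq:w}. Since $|Y_i|\le2$, the absolute value of the sum in \eqref{eq:key} is at most a constant times
\[
\sum_i|w_i|D_i^2+\sum_i|w_i||H_s-H_s^i|
\le\Big(\max_i|D_i|\Big)\sum_i|w_i||D_i|+\delta_N\|H_s\|_*\lesssim\delta_N,
\]
where the last step uses Lemma \ref{lem:prep}(b). Hence $|\psi'(s)|\lesssim\delta_N\,\psi(s)$. Integrating $\psi'/\psi$ from $0$ to $\lambda$ proves \eqref{eq:laplace}.
\end{proof}

\end{document}
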